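# UNIFORM VOTING UNDER DEPENDENCE: ONE POSTERIOR INEQUALITY AND THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimax cost of a repeated sample can be proved without a divergence. A recent paper shows that classification on a refresh chain with $d$ cells and refresh time $T$ has minimax excess risk of order $\min\{1,\sqrt{dT/n}\}$, and that a finite uniform-bootstrap vote attains it. We prove both statements for all parameter values from one inequality about a hidden sign. Its proof uses the concavity of $\tanh$, Cauchy–Schwarz, and the tower property. One half reduces the lower bound to the expected number of refreshes. The other half shows that an odd majority is at least as accurate as one label. No testing inequality, binomial identity, or tail estimate is needed. The voting bound keeps its original constants, and the lower bound holds with constant $1/12$.

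## 1 INTRODUCTION

A refresh chain repeats its current observation until an independent one replaces it. A trajectory of length $n$ therefore holds about $n/T$ fresh labels, spread over $d$ cells. *Uniform Ensembles under Dependence: Calibration and Protected Replacement* (Anonymous, n.d.), which we call the source, turns this count into a minimax rate and shows that uniform voting attains it. This is the source's leading result, stated as its Theorems 1 and 2, and it is the result proved here. Its theorems on VC classes, spectral routing, and certification are separate and are not treated.

We first shorten the lower bound. The source pairs neighboring vertices of a hypercube and bounds their relative entropy by the chain rule and data processing. It then passes to total variation by Pinsker's inequality, and from there to testing error. We work instead with the posterior mean $M$ of a cell's Bayes sign $\sigma$. If the labels have bias $a$ and $S$ is the sum of the fresh labels in that cell, then

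$$\mathbb E M^2\le a\,\mathbb E[MS]=a\,\mathbb E[\sigma S].$$

The left side bounds every learner's squared correlation with $\sigma$. The right side is computed by linearity of expectation.

Next, we treat the vote. The same posterior formula shows that majority is the best guess of a hidden sign, so it is no worse than the first label. This replaces the source's binomial recursion. A nonnegative rescaling then makes the vote score unbiased for the regression function. One plug-in inequality covers both the empirical cell sign and the finite ensemble.

## 2 RELATED WORK

Independent random signs on feature cells are the standard prior for classification lower bounds (Assouad, 1983; Devroye & Lugosi, 1995). The closest argument to ours is that of Devroye and Lugosi, also given in Devroye et al. (1996, Chapter 14), which starts from the same posterior odds. It bounds the Bayes error below by an exponential in the absolute vote margin, estimates that margin from a binomial second moment, and applies Jensen's inequality over margins and cell counts. Our argument needs only the mean of the signed margin and never conditions on a cell count. Anthony & Bartlett (1999, Chapter 5) use a binomial tail lower bound. Kontorovich & Pinelis (2019) obtain the exact i.i.d. minimax risk through a finer binomial analysis. For Markov data, Shihab et al. (2026) use Fano's method on a different, autoregressive family.

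The facts behind our lemma are known for a fixed number $N$ of independent labels. The bound $\mathbb EM^2\le Na^2$ is a case of the subadditivity of chi-squared information, studied in broadcasting and synchronization (Evans et al., 2000; Abbe & Boix-Adserà, 2019, Lemma A.7). We do not invoke that theorem, because an integer margin permits a pointwise comparison. Optimality of majority is classical (Nitzan & Paroush, 1982), and its advantage over one voter is part of Condorcet's jury theorem. The plug-in inequality is also standard (Devroye et al., 1996, Chapter 2).

From the source we retain the disclosure of refresh times, the variance calculation, and the idea of weighting voter noise by cell occupancy. Our contribution is the short derivation of the posterior bound and the proof built on it. We know of no earlier use of this derivation for the minimax bound, although a step this short may be folklore.

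## 3 MINIMAX RISK AND VOTING ON THE REFRESH FAMILY

Fix integers $n,d\ge1$ and a real $T\ge1$. For $\theta\in[-1/4,1/4]^d$, put $\eta(x)=2\theta_x$ and

$$\pi_\theta(x,y)=\frac{1+y\eta(x)}{2d},\qquad (x,y)\in[d]\times\{-1,1\}.$$

Let $I_1=1$, and let $I_2,\dots,I_n$ be independent Bernoulli$(1/T)$ variables. The observation $Z_t=(X_t,Y_t)$ is a fresh independent draw from $\pi_\theta$ if $I_t=1$, and equals $Z_{t-1}$ otherwise. This is the stationary chain with kernel $(1-T^{-1})\delta_z+T^{-1}\pi_\theta$.

A learner maps $Z=(Z_1,\dots,Z_n)$ and an independent seed to a classifier $H:[d]\to\{-1,1\}$. With $\operatorname{sign}0=1$, its excess risk is

$$\mathcal E(H)=\frac1d\sum_{x=1}^d|\eta(x)|\,\mathbf 1\{H(x)\ne\operatorname{sign}\eta(x)\}\le\frac12. \tag{1}$$

### 3.1 The rate and its attainment

**Theorem 1 (Minimax rate; Theorem 1 of the source).** *Let $r=\min\{1,\sqrt{dT/n}\}$. Then*

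$$\frac r{12}\le\inf_{H}\sup_\theta\mathbb E_\theta\,\mathcal E(H)\le\sqrt2\,r. \tag{2}$$

*The upper bound holds for $H(x)=\operatorname{sign}\sum_tY_t\mathbf 1\{X_t=x\}$, which does not use $T$.*

**Theorem 2 (Finite uniform vote; Theorem 2 of the source).** *Let $m\ge1$ and let $b\ge1$ be odd. At a cell $x$, each of $m$ voters samples $b$ of that cell's training labels uniformly with replacement and returns their majority. The voters are independent given $Z$ and return $+1$ on an empty cell. Let $H_{m,b}(x)$ be the sign of their average. Then*

$$\sup_\theta\mathbb E_\theta\,\mathcal E(H_{m,b})\le\min\left\{\frac12,\ \sqrt{\frac{2dT}n}+\frac1{\sqrt m}\right\}. \tag{3}$$

*In particular, if $n\ge dT$ and $m\ge n/(dT)$, this risk is at most $(1+\sqrt2)r$.*

### 3.2 One inequality for a hidden sign

**Lemma 3 (Posterior margin inequality).** *Let $\sigma$ be a random sign, $D$ an observation, and $S$ a bounded integer-valued function of $D$. Suppose that, for some $u>0$,*

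$$\Pr(\sigma=s\mid D)\propto e^{usS},\qquad s\in\{-1,1\}.$$

*Put $a=\tanh u$. Every sign-valued function $G$ of $D$ satisfies*

$$\mathbb E[\sigma G]\ \le\ \mathbb E[\sigma\operatorname{sign}S]\ \le\ \sqrt{a\,\mathbb E[\sigma S]}. \tag{4}$$

Noisy copies of a fair sign meet the hypothesis because

$$\frac{1+a\sigma y}{2}=\frac{e^{u\sigma y}}{2\cosh u},\qquad \sigma,y\in\{-1,1\}. \tag{5}$$

For the lower bound, $S$ sums the fresh labels in one cell, and each refresh adds $a/d$ to $\mathbb E[\sigma S]$ (Appendix A). For the vote, $S$ sums one voter's bootstrap labels and $G$ is the first of them (Appendix B).

## 4 DISCUSSION AND CONCLUSION

The limit on learning and the accuracy of a bootstrap majority are the two halves of Equation (4). Table 1 lists the steps that change. Dependence enters only through the expected number of refreshes and a geometric covariance sum. The regimes $n<dT$ and $T=1$ need no separate argument.

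Table 1: Steps of the source's proof and their replacements.

| Task | Source | This paper |
|---|---|---|
| Limit recovery of a cell's sign | Hypercube pairing, KL chain rule, data processing, a logarithmic estimate, Pinsker's inequality, total-variation testing bound | Lemma 3 and one expectation |
| Compare a majority with one label | Binomial recursion over odd $b$ | Lemma 3 with $G$ the first label |
| Separate training and voter noise | A further pointwise inequality, proved by cases | The plug-in inequality already used for Theorem 1 |

The lemma uses symmetric binary noise of a common strength, which makes the posterior a function of an integer margin. It does not replace divergence methods in general models, and we do not claim that the constants in Equation (2) are optimal.

## REPRODUCIBILITY STATEMENT

Appendices A and B contain the whole proof. They rely on no computation and invoke no result from the source or the other references.

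## AI USE STATEMENT

An AI assistant developed the argument and wrote this paper.

## REFERENCES

Emmanuel Abbe and Enric Boix-Adserà. Subadditivity beyond trees and the chi-squared mutual information. *arXiv:1902.02431*, 2019.

Anonymous. Uniform ensembles under dependence: Calibration and protected replacement. Manuscript under review at ICLR 2027, n.d.

Martin Anthony and Peter L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Patrice Assouad. Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I*, 296:1021–1024, 1983.

Luc Devroye and Gábor Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28(7):1011–1018, 1995.

Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

William Evans, Claire Kenyon, Yuval Peres, and Leonard J. Schulman. Broadcasting on trees and the Ising model. *The Annals of Applied Probability*, 10(2):410–433, 2000.

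Aryeh Kontorovich and Iosif Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *The Annals of Statistics*, 47(5):2822–2854, 2019.

Shmuel Nitzan and Jacob Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 23(2):289–297, 1982.

Ibne Farabi Shihab, Sanjeda Akter, and Anuj Sharma. Minimax optimality and spectral routing for majority-vote ensembles under Markov dependence. *arXiv:2604.13414*, 2026.

## A THE POSTERIOR MEAN AND THE LOWER BOUND

### A.1 Proof of Lemma 3

The posterior mean is $M=\mathbb E[\sigma\mid D]=\tanh(uS)$, which has the sign of $S$. Hence

$$\mathbb E[\sigma G]=\mathbb E[MG]\le\mathbb E|M|=\mathbb E[\sigma\operatorname{sign}S].$$

The function $\tanh$ is concave on $[0,\infty)$ and vanishes at zero, and $|S|$ is either zero or at least one. Thus $|M|\le a|S|$, and

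$$(\mathbb E|M|)^2\le\mathbb EM^2\le a\,\mathbb E[MS]=a\,\mathbb E[\sigma S].\qquad\square$$

### A.2 Proof of the lower bound in Theorem 1

Set $a=r/3=\tanh u$. Draw independent fair signs $\sigma_1,\dots,\sigma_d$ and take $\eta(x)=a\sigma_x$, so that $|\theta_x|\le1/6$. Fix a learner $H$, and let $D$ consist of $Z$, the indicators $I=(I_t)$, and the learner's seed. Put

$$S_x=\sum_{t=1}^nI_tY_t\mathbf 1\{X_t=x\}.$$

Only fresh draws contribute factors involving $\sigma$ to the likelihood of $(I,Z)$. By Equation (5), the posterior of $\sigma$ given $D$ is therefore proportional to $\prod_xe^{u\sigma_xS_x}$. Lemma 3 applies to each pair $(\sigma_x,S_x)$.

A fresh draw has $\mathbb E[\sigma_xY\mathbf 1\{X=x\}]=a/d$, and the expected number of fresh draws is at most $1+n/T$. Consequently

$$\mathbb E[\sigma_xH(x)]\le\sqrt{a\,\mathbb E[\sigma_xS_x]}\le\frac13\sqrt{\frac{r^2}d+\frac{r^2n}{dT}}\le\frac{\sqrt2}3<\frac12 .$$

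So $\Pr\{H(x)\ne\sigma_x\}\ge1/4$ in every cell. By Equation (1), the expected excess risk averaged over $\sigma$ is at least $a/4=r/12$. The supremum over $\theta$ is no smaller. $\square$

## B UNBIASED SCORES AND THE UPPER BOUNDS

### B.1 Proof of the upper bound in Theorem 1

Let $f$ be any real score with $f(x)H(x)\ge0$ for all $x$. Where $H\ne\operatorname{sign}\eta$, we have $|\eta|=-\eta H\le(f-\eta)H$. This gives the plug-in inequality

$$\mathcal E(H)\le\frac1d\sum_x|f(x)-\eta(x)|. \tag{6}$$

The score $\widehat\eta(x)=(d/n)\sum_tY_t\mathbf 1\{X_t=x\}$ has mean $\eta(x)$, and each $Y_t\mathbf 1\{X_t=x\}$ has variance at most $1/d$. Two such terms at lag $k$ coincide if no refresh separates them, which has probability $(1-1/T)^k$, and are independent otherwise. Therefore

$$\big(\mathbb E|\widehat\eta(x)-\eta(x)|\big)^2\le\operatorname{Var}\widehat\eta(x)\le\frac dn\Big(1+2\sum_{k\ge1}(1-1/T)^k\Big)\le\frac{2dT}n. \tag{7}$$

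Equations (1), (6), and (7) give $\mathbb E\,\mathcal E(\operatorname{sign}\widehat\eta)\le\min\{1/2,\sqrt{2dT/n}\}\le\sqrt2\,r$. $\square$

### B.2 Proof of Theorem 2

Let $g(y)$ be the expected majority of $b$ independent signs with mean $y$. Then $g(1)=1$, and $g$ is odd because $b$ is odd. For $0<a<1$, draw a fair sign $\sigma$ and then $b$ independent labels with mean $a\sigma$. By Equation (5), Lemma 3 applies to their sum. With $G$ the first label, its first inequality reads $a\le g(a)$. Hence every $y\in[-1,1]$ satisfies

$$y=\lambda\,g(y)\quad\text{for some }\lambda\in[0,1]. \tag{8}$$

Condition on $Z$. Let $N_x$ count the observations in cell $x$, and let $V_x$ be the average of the $m$ votes there. If the cell is nonempty with mean label $y_x$, then $\widehat\eta(x)=(dN_x/n)y_x$ and $\mathbb E[V_x\mid Z]=g(y_x)$. Equation (8) supplies weights $w_x$, depending only on $Z$, with

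$$\widehat\eta(x)=w_x\,\mathbb E[V_x\mid Z],\qquad0\le w_x\le dN_x/n.$$

The same holds on an empty cell with $w_x=0$.

The score $f(x)=w_xV_x$ satisfies $f(x)H_{m,b}(x)\ge0$. Given $Z$, it has mean $\widehat\eta(x)$ and standard deviation at most $w_x/\sqrt m$. Since $\sum_xw_x\le d$, Equations (6) and (7) yield

$$\mathbb E\,\mathcal E(H_{m,b})\le\frac1d\sum_x\Big(\mathbb E|\widehat\eta(x)-\eta(x)|+\mathbb E|f(x)-\widehat\eta(x)|\Big)\le\sqrt{\frac{2dT}n}+\frac1{\sqrt m}.$$

Together with Equation (1), this is Equation (3). If $n\ge dT$ and $m\ge n/(dT)$, the two terms are at most $\sqrt2\,r$ and $r$. $\square$
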